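# Failure of Implicit Differentiation and an Exact Gradient for Parameter Learning in Nonconvex ℓ_p Denoising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of regularization weights in denoising models with $\ell_p$ analysis priors, $0<p<1$, under Gaussian noise and with globally solved lower-level problems. We prove that implicit differentiation, the usual approach, can lose a polynomial factor in the image size. For an $N\times N$ image with one vertical edge, a fixed noise level, and first-order differences with a common weight, a suitable weight has expected total squared error $O(\log^2N)$. With high probability, every solution of the optimality system has expected error at least $N^{1-o(1)}$, however many noisy training copies are used. For arbitrary nonzero operators we show that the implicit derivative is biased at almost every clean image. We also prove that, under a third-moment condition on the images, the expected loss is continuously differentiable at positive weights. Its gradient has an unbiased estimator that requires one lower-level minimization and no adjoint equation.

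**Key words.** bilevel optimization, regularization parameter, nonconvex regularization, implicit differentiation, image denoising

**AMS subject classifications.** 49J52, 62G08, 68U10, 90C26

## 1. Introduction

The weights of a variational model can be learned by minimizing the distance between its solutions and known clean images. Kunisch and Pock [11] analyzed this bilevel problem for $\ell_2$ and $\ell_1$ priors. They differentiated the lower-level optimality condition and solved the resulting system by Newton methods. They also applied the procedure to an $\ell_{1/2}$ prior. This gave their best restorations, but the iteration often reached its iteration limit, and they left the analysis of the nonconvex model open.

Implicit differentiation is also used for nonconvex Markov random fields [6, 17], and it underlies the smoothing method for $\ell_p$ hyperparameters in [16]; see [7] for a survey. The effects of inexact solves [9] and of a failing invertibility condition [2] have been studied. We ask whether the method learns good weights when all computations are exact and training data are unlimited.

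Our main result, Theorem 4.1, gives a negative answer for an $N\times N$ image with one vertical edge. We use first-order differences with one weight, any fixed $p\in(0,1)$, any fixed Gaussian noise level, and global lower-level minimizers. There is an interval across which the expected error falls from at least $N^{1-o(1)}$ to $O(\log^2N)$, while the implicit derivative is, with high probability, positive throughout. Every solution of the optimality system then has expected error at least $N^{1-o(1)}$. On the same image, ideally tuned total variation denoising has error at most $\sqrt N$ up to logarithmic factors [4]; see also [21]. Thus the learning method can reverse the advantage of the nonconvex model.

For arbitrary nonzero operators and any number of weights, we show that the implicit derivative is biased at almost every image. We also give an exact formula for the gradient of the expected loss, which leads to a consistent optimality condition.

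It is classical that jumps can bias pathwise derivatives [10, 12]. The corresponding correction to the degrees of freedom of an estimator is studied in [14, 20]. We are not aware of an earlier result on the error of the weights that bilevel learning selects in this situation. Our gradient formula combines three existing ideas: differentiating an optimal value in place of a minimizer [13, 18], differentiating through a random perturbation [1], and Stein's identity [19]. Homogeneity of the prior makes the formula exact with only the noise already present in the data.

Section 2 states the problem. Section 3 treats general operators. Section 4 is devoted to the image with one edge, and the structure of its minimizers is established in the appendix.

## 2. Preliminaries

Let $f=g+y\in\mathbb R^n$, where $y\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, is independent of the clean image $g$. Fix $0<p<1$ and nonzero matrices $K_1,\dots,K_q$. For $\vartheta\ge0$ set
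$$
\mathcal F(x,\vartheta,f)=\sum_{k=1}^q\vartheta_kR_k(x)+\frac12\|x-f\|^2,\qquad R_k(x)=\|K_kx\|_p^p .
$$
Norms without subscript are Euclidean. We write $V(\vartheta,f)$ for the minimum over $x$ and $X(\vartheta,f)$ for the set of global minimizers.

The function $f\mapsto\frac12\|f\|^2-V(\vartheta,f)$ is a maximum of affine functions, and each minimizer is one of its subgradients. Hence, for each $\vartheta$ and almost every $f$, the minimizer $x(\vartheta,f)$ is unique and
$$
\nabla_fV(\vartheta,f)=f-x(\vartheta,f). \tag{2.1}
$$
The aim of learning is to minimize
$$
J(\vartheta)=\mathbb E\|x(\vartheta,f)-g\|^2 .
$$

For $x\in X(\vartheta,f)$, comparison with $0$ and differentiation of $s\mapsto\mathcal F(sx,\vartheta,f)$ give
$$
V\le\tfrac12\|f\|^2,\qquad \langle f-x,x\rangle=p\sum_k\vartheta_kR_k(x),\qquad \|x\|,\ \|f-x\|\le\|f\|. \tag{2.2}
$$
We also use the scaling relation
$$
X(t^{2-p}\vartheta,tf)=tX(\vartheta,f),\qquad t>0. \tag{2.3}
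$$

The scalar case $K_1=1$, $p=\frac12$, $g=0$ shows the difficulty. As $\vartheta$ increases, the minimizer moves smoothly from $f$ to $\frac23f$ and then jumps to $0$. The derivative misses four ninths of the total decrease in the loss.

## 3. The ℓ_p model

### 3.1. Optimality system

Let $\vartheta>0$ componentwise. Denote the rows of all the $K_k$ by $a_i$, and the weight attached to $a_i$ by $\vartheta_{(i)}$. For $x\in X(\vartheta,f)$ define
$$
I=\{i:\langle a_i,x\rangle\ne0\},\qquad T=\{d:\langle a_i,d\rangle=0\text{ for all }i\notin I\}.
$$
Let $\Pi$ be the orthogonal projection onto $T$. The restriction of $\mathcal F$ to $T$ is smooth near $x$, with Hessian
$$
H=\mathrm{Id}_T-p(1-p)\sum_{i\in I}\vartheta_{(i)}|\langle a_i,x\rangle|^{p-2}(\Pi a_i)(\Pi a_i)^\top .
$$
Bounds like (a) below are known from [5, 15], and statements like (c) from [8].

**Lemma 3.1.** *Let $\alpha_i=\vartheta_{(i)}|\langle a_i,x\rangle|^p$ and $\alpha=\min_{i\in I}\alpha_i$, with $\alpha=\infty$ if $I$ is empty.*

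(a) *For $i\in I$ we have $|\langle a_i,x\rangle|^{2-p}\ge p(1-p)\vartheta_{(i)}\|\Pi a_i\|^2>0$.*

(b) *$H$ is positive definite, and $\|H^{-1}\|\le1+3\|f\|^2/\alpha$.*

(c) *If $X(\vartheta,f)=\{x\}$, then the minimizer is unique and smooth for weights near $\vartheta$, and $\partial_{\vartheta_k}x=-H^{-1}\nabla_TR_k(x)$.*

*Proof.* (a) Since $x\in T$, we have $\Pi a_i\ne0$. Test the inequality $H\ge0$ with this vector.

(b) Take a unit vector $d\in T$. Put $\gamma=\langle Hd,d\rangle$, $r_i=|\langle a_i,d\rangle/\langle a_i,x\rangle|$, and $r=\max_{i\in I}r_i$. If $I$ is empty or $r=0$, then $\gamma=1$. Otherwise we use
$$
(1+t)^p+(1-t)^p-2\le-p(1-p)(t^2+t^4/6),\qquad |t|\le1,
$$
which follows from the binomial series. Comparing $x$ with both points $x\pm d/r$ gives $\gamma\ge p(1-p)\alpha r^2/6$. By (2.2),
$$
1-\gamma=p(1-p)\sum_{i\in I}\alpha_ir_i^2\le\tfrac12p(1-p)r^2\|f\|^2\le3\gamma\|f\|^2/\alpha .
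$$

(c) Minimizers for nearby weights are close to $x$. There are finitely many subspaces $T$, so (a) shows that they have the same index set $I$. Apply the implicit function theorem on $T$. ∎

Thus the *implicit derivative*
$$
D_k(\vartheta,x)=-2\langle x-g,H^{-1}\nabla_TR_k(x)\rangle \tag{3.1}
$$
is defined at every global minimizer. By (a) and (b) it grows at most polynomially in $f$ and $g$, locally uniformly in $\vartheta>0$. For $m$ training pairs $(g_l,f_l)$, the optimality system at positive weights is
$$
\frac1m\sum_{l=1}^mD(\vartheta,x_l)=0,\qquad x_l\in X(\vartheta,f_l), \tag{3.2}
$$
where the $l$th term is formed with $g_l$.

The method in [11] first replaces $|t|^p$ by $n_\varepsilon(t)=\varepsilon^pn_1(t/\varepsilon)$. There $p=\frac12$, and $n_1\in C^2$ satisfies
$$
n_1(t)=|t|^p\ \ (|t|\ge1),\qquad n_1(t)>n_1(0)\ \ (t\ne0),\qquad n_1''(0)>0 .
$$
The next lemma identifies (3.1) as the limit of any such smoothing.

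**Lemma 3.2.** *Fix $f,g$. Suppose that $\varepsilon\to0$, $\vartheta_\varepsilon\to\vartheta>0$, and that global minimizers $x_\varepsilon$ of the smoothed problems converge to $x$. Then $x\in X(\vartheta,f)$, the smoothed Hessians are eventually invertible, and the smoothed implicit derivatives converge to $D(\vartheta,x)$.*

*Proof.* The first claim follows from the uniform convergence of $n_\varepsilon$. Let $t_\varepsilon=\max_{i\notin I}|\langle a_i,x_\varepsilon\rangle|$, which tends to zero. Comparing $x_\varepsilon$ with $\Pi x_\varepsilon$ gives
$$
\min(\varepsilon^{p-2}t_\varepsilon^2,\ t_\varepsilon^p)\le Ct_\varepsilon .
$$
Hence $t_\varepsilon=O(\varepsilon^{2-p})=o(\varepsilon)$.

The rows outside $I$ therefore contribute a Hessian that vanishes on $T$ and is at least $c\varepsilon^{p-2}$ on $T^\perp$. By Lemma 3.1(b) and a Schur complement, the inverse of the full Hessian tends to $H^{-1}\Pi$. The gradients contributed by these rows are bounded and lie in $T^\perp$, so they drop out in the limit. ∎

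### 3.2. The exact gradient

Define the scalar random variable
$$
\omega=\frac2{2-p}\Big(\frac{\langle f,y\rangle}{\sigma^2}-n-p\Big)-2\Big(\frac{\|y\|^2}{\sigma^2}-n\Big).
$$
It is known for each training pair and depends on neither the weights nor the operators.

**Theorem 3.3.** *If $\mathbb E\|g\|^3<\infty$, then $J\in C^1((0,\infty)^q)$ and*
$$
J(\vartheta)=n\sigma^2+\mathbb E[\omega V(\vartheta,f)],\qquad
\partial_kJ(\vartheta)=\mathbb E[\omega R_k(x(\vartheta,f))]. \tag{3.3}
$$

*Proof.* Put $e=f-x$ and $\beta=2/(2-p)$. By (2.2),
$$
\langle e,f\rangle-\|e\|^2=p\big(V-\tfrac12\|e\|^2\big),
$$
so $\|e\|^2=\beta(\langle e,f\rangle-pV)$. Using (2.1), we obtain almost surely
$$
\|x-g\|^2=\|y-e\|^2=\|y\|^2+\langle\nabla_fV,\beta f-2y\rangle-\beta pV .
$$
The function $V$ is locally Lipschitz in $f$, with $\|\nabla_fV\|\le\|f\|$. Conditionally on $g$, Gaussian integration by parts gives
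$$
\mathbb E\langle\nabla_fV,\beta f-2y\rangle
=\mathbb E\Big[V\Big(\frac{\langle\beta f-2y,y\rangle}{\sigma^2}-(\beta-2)n\Big)\Big].
$$
This proves the first formula.

For fixed $\vartheta$, Lemma 3.1(c) applies almost surely, and then $\partial_{\vartheta_k}V=R_k(x)$ is continuous near $\vartheta$. Moreover, $V(\cdot,f)$ is concave with supergradient $(R_k(x))_k$, and $0\le R_k(x)\le\|f\|^2/(2\vartheta_k)$. Since $\mathbb E|\omega|\|f\|^2<\infty$, dominated convergence gives the second formula and continuity of the gradient. ∎

Formula (3.3) supplies a consistent replacement for (3.2). Approximate global minimizers suffice.

**Theorem 3.4.** *Let $(g_l,f_l)$ be independent copies of $(g,f)$, with $\mathbb E\|g\|^3<\infty$. Let $\Theta\subset(0,\infty)^q$ be compact and $\eta_m\to0$. Almost surely,*
$$
\frac1m\sum_{l=1}^m\omega_lR_k(x_l)-\partial_kJ(\vartheta)\longrightarrow0,
$$
*uniformly over $\vartheta\in\Theta$ and all $x_l$ with $\mathcal F(x_l,\vartheta,f_l)\le V(\vartheta,f_l)+\eta_m$.*

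*Proof.* It suffices to treat the positive and negative parts of $\omega$ separately. The concave functions $U_m=m^{-1}\sum_l\omega_l^+V(\cdot,f_l)$ converge almost surely on a countable dense set, and hence locally uniformly, to $U=\mathbb E[\omega^+V]$. The preceding proof shows that $U\in C^1$.

Put $s_k=m^{-1}\sum_l\omega_l^+R_k(x_l)$ and $\delta_m=\eta_mm^{-1}\sum_l\omega_l^+$, so that $\delta_m\to0$. Using $x_l$ as a competitor at the weights $\vartheta\pm te_k$ gives
$$
\frac{U_m(\vartheta+te_k)-U_m(\vartheta)-\delta_m}{t}\le s_k\le\frac{U_m(\vartheta)-U_m(\vartheta-te_k)+\delta_m}{t}.
$$
Let $m\to\infty$ and then $t\downarrow0$. The negative part is identical. ∎

*Remark 3.5.* In the variables $\log\vartheta_k$, the stochastic gradient is $(\omega\vartheta_kR_k(x))_k$. By (2.2), its $\ell_1$-norm is at most $\frac12|\omega|\|f\|^2$. This bound is independent of $q$, the operators, and the weights, although it grows with the image size.

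### 3.3. Bias of the implicit derivative

For a deterministic image $g$, write $J_g$ for the expected loss.

**Theorem 3.6.** *For every $\vartheta>0$, the function*
$$
b(g)=\big\langle\vartheta,\ \nabla J_g(\vartheta)-\mathbb E D(\vartheta,x(\vartheta,f))\big\rangle
$$
*is real analytic and satisfies $b(0)<0$. In particular, $\mathbb ED\ne\nabla J_g(\vartheta)$ for Lebesgue almost every $g$.*

*Proof.* Let $b(\lambda,g)$ be the same quantity at $\lambda\vartheta$. Put $t=\lambda^{1/(2-p)}$, let $\rho$ be the noise density, and set $\dot x(u)=\partial_\lambda x(\lambda\vartheta,u)|_{\lambda=1}$. By (2.3),
$$
J_g(\lambda\vartheta)=\int\|tx(\vartheta,u)-g\|^2\,t^n\rho(tu-g)\,du,
$$
$$
\mathbb E\langle\lambda\vartheta,D\rangle=\int2\langle tx(\vartheta,u)-g,t\dot x(u)\rangle\,t^n\rho(tu-g)\,du .
$$
Since $x$ and $\dot x$ grow polynomially, both integrals are real analytic in $(t,g)$. Hence so is $b(\lambda,g)$.

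Now take $g=0$. Along any selection of minimizers, $r(\lambda)=\sum_k\vartheta_kR_k(x(\lambda\vartheta,f))$ is nonincreasing, because it is a supergradient of the concave function $\lambda\mapsto V(\lambda\vartheta,f)$. By (2.2),
$$
\|x(\lambda\vartheta,f)\|^2=\|f\|^2-2V(\lambda\vartheta,f)+2(1-p)\lambda r(\lambda). \tag{3.4}
$$
Lemma 3.1(a) shows that either $r(\lambda)=0$ or $r(\lambda)\ge c\lambda^{p/(2-p)}$. Also $\lambda r(\lambda)\le\frac12\|f\|^2$. For $f\notin\bigcap_k\ker K_k$ we have $r>0$ near zero. Thus $r$ jumps to zero at some $\lambda_*(f)\in(0,\infty)$, where (3.4) drops by an amount $\Delta(f)>0$.

The rest of the singular part of the derivative of (3.4) is nonpositive. By Lemma 3.1(c) and Fubini's theorem, its absolutely continuous part is $\langle\vartheta,D\rangle$ for almost every $f$. Therefore
$$
\int_{\lambda_0}^{\lambda_1}b(\lambda,0)\frac{d\lambda}\lambda\le-\mathbb E\big[\Delta(f)\mathbf 1\{\lambda_0<\lambda_*(f)<\lambda_1\}\big].
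$$
By (2.3), $\lambda_*$ and $\Delta$ are homogeneous of degrees $2-p$ and $2$. The radius $\|f\|$ has a positive continuous density on $(0,\infty)$ and is independent of $f/\|f\|$. The right-hand side is thus at most $-c(\lambda_1-\lambda_0)$ for $\frac12\le\lambda_0<\lambda_1\le2$. Continuity gives $b(1,0)<0$. ∎

## 4. An image with one edge

### 4.1. Problem formulation and main result

Let $N$ be a power of two and $\Omega=\{1,\dots,N\}^2$. Pairs of horizontally or vertically adjacent pixels are called *bonds*. We write $\nabla_ex$ for the forward difference across the bond $e$. We take $q=1$ and
$$
R(x)=\sum_e|\nabla_ex|^p,\qquad g=\mathbf 1_{B_0},
$$
where $B_0$ is the right half of $\Omega$. We use the notation $\mathrm{TV}(x)=\sum_e|\nabla_ex|$ and $y(A)=\sum_{i\in A}y_i$. Set
$$
L=\log N,\qquad\vartheta_-=L^{1-p/2}(\log L)^2,\qquad\vartheta_+=\sqrt N/L .
$$
From now on, constants depend only on $p$ and $\sigma$, and $o(1)$ terms are uniform as $N\to\infty$.

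**Theorem 4.1.** *Fix $0<p<1$ and $\sigma>0$. For all sufficiently large $N$ the following statements hold.*

(a) *There is a weight $\vartheta_*=C_1L\in(\vartheta_-,\vartheta_+)$ with $J(\vartheta_*)\le CL^2$.*

(b) *Every $\vartheta\ge0$ outside $(\vartheta_-,\vartheta_+)$ satisfies $J(\vartheta)\ge Ne^{-C\vartheta_-}=N^{1-o(1)}$.*

(c) *Let $m\ge1$ be arbitrary, and let $f_1,\dots,f_m$ be independent noisy copies of $g$. With probability at least $1-N^{-10}$,*
$$
\frac1m\sum_{l=1}^mD(\vartheta,x_l)\ge c\vartheta\quad\text{for all }\vartheta\in[\vartheta_-,\vartheta_+]\text{ and all }x_l\in X(\vartheta,f_l).
$$
*Also $\mathbb ED(\vartheta,x(\vartheta,f))\ge c\vartheta$ on this interval.*

*Consequently, with probability at least $1-N^{-10}$, every solution of (3.2) has $J(\vartheta)\ge N^{1-o(1)}$. The same bound holds at every zero of $\mathbb ED$.*

**Corollary 4.2.** *On the event in (c) there is $\varepsilon_0>0$, depending on the data, such that for $\varepsilon<\varepsilon_0$ the smoothed optimality system has no solution with global lower-level minimizers and $\vartheta\in[\vartheta_-,\vartheta_+]$.*

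*Proof.* Otherwise compactness and Lemma 3.2 give a solution of (3.2) in this interval. ∎

The proof of the theorem separates two scales. Weights above $\vartheta_-$ remove all spurious gray values. Straightening the edge takes a larger weight, of order $L$. Between these scales the edge improves only through jumps, and the implicit derivative registers only the loss of contrast.

### 4.2. The noise and the minimizers

Let $\mathcal A$ be the event that
$$
|y(Q)|\le10\sigma\sqrt{L|Q|}\quad\text{for every axis-parallel rectangle }Q\subset\Omega. \tag{4.1}
$$
A union bound gives $\mathbb P(\mathcal A^c)\le2N^{-46}$.

**Lemma 4.3.** *On $\mathcal A$ we can write $y=\nabla^\top\varphi+z$, where*
$$
\|\varphi\|_\infty\le\Lambda:=C\sqrt L\log L,\qquad\|z\|_\infty\le L^{-1-2/(1-p)}.
$$
*The sums of $z$ and $y$ agree on $B_0$ and on $B_0^c$. For every $a$ with zero sum, $|\langle z,a\rangle|\le CL^{3/2}\mathrm{TV}(a)$.*

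*Proof.* A function with zero sum on a square of side $b$, bounded by $\delta$, equals $\nabla^\top\psi$ for a field on the interior bonds with $\|\psi\|_\infty\le Cb\delta$. To construct $\psi$, take horizontal partial sums of the function minus its row means, and vertical partial sums of the row means.

Let $P_s$ denote averaging on dyadic squares of side $2^s$. By (4.1), $\|P_sy\|_\infty\le C\sqrt L\,2^{-s}$. Hence $(P_{s-1}-P_s)y=\nabla^\top\varphi_s$ with $\|\varphi_s\|_\infty\le C\sqrt L$. Take $z=P_{s_0}y$ and $\varphi=\sum_{s\le s_0}\varphi_s$, with $s_0=\lceil C\log L\rceil$ and $C$ large. Summing the remaining $O(L)$ fields gives the last assertion. ∎

Let $h=\lceil25\Lambda\rceil$, and let $S$ consist of the $2h$ central columns.

**Proposition 4.4.** *For large $N$, on $\mathcal A$, every minimizer with $\vartheta\in[\vartheta_-,\vartheta_+]$ has the form*
$$
x=c_-\mathbf 1_{B^c}+c_+\mathbf 1_B,\qquad c_-=o(1),\quad c_+=1+o(1).
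$$
*The sets $B$ and $B^c$ are connected, and $B\triangle B_0\subset S$.*

The proof is in Appendix A.

### 4.3. Proof of Theorem 4.1

*Part (c).* First work on $\mathcal A$, with $x$ as in Proposition 4.4. Put $M=c_+-c_-$ and $P=\mathrm{TV}(\mathbf 1_B)$, so that $N\le P\le ChN$. Let $n_+$ and $n_-$ be the sizes of $B$ and $B^c$. Bars with subscripts $\pm$ denote averages on these sets.

Since both sets are connected, $T$ is spanned by their indicators. The reduced optimality condition is
$$
c_\pm=\bar f_\pm\mp\frac{\tau}{n_\pm},\qquad\tau=p\vartheta PM^{p-1}. \tag{4.2}
$$
Set $\kappa=1/n_++1/n_-$. Then $\kappa\asymp N^{-2}$ and $\kappa\tau=o(1)$. Differentiating (4.2) with $B$ fixed gives
$$
\dot\tau=\frac{\tau/\vartheta}{1-(1-p)\kappa\tau/M}\ge cP,\qquad D=2\dot\tau\,(\kappa\tau-\bar y_++\bar y_-).
$$
Lemma 4.3 and (4.1) yield
$$
|y(B)|\le\Lambda P+|y(B_0)|+2hN\|z\|_\infty\le C\Lambda P,
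$$
and likewise for $B^c$. Thus $|\bar y_\pm|\le C\Lambda P/N^2$, whereas $\kappa\tau\ge c\vartheta P/N^2$. Since $\Lambda=o(\vartheta_-)$, we conclude that $D\ge c\vartheta$ on $\mathcal A$.

We next bound $D$ for arbitrary data. If $\nabla_ex\ne0$, the corresponding row satisfies $\|\Pi a_e\|\ge1/N$. This follows by testing with the indicator of the connected region of constancy containing one endpoint of $e$. For $\vartheta\ge1$, Lemma 3.1 now gives $\alpha\ge cN^{-2}$ and $\|H^{-1}\|\le CN^2(1+\|f\|^2)$. Because $\vartheta\nabla_TR(x)=\Pi(f-x)$,
$$
\sup_{\vartheta\ge1,\ x\in X(\vartheta,f)}|D(\vartheta,x)|\le Y:=CN^2(N+\|f\|)^4 .
$$
By the Cauchy–Schwarz inequality, $\mathbb E[Y\mathbf 1_{\mathcal A^c}]\le CN^{-17}$. This proves the assertion about $\mathbb ED$.

By Markov's inequality, with probability at least $1-CN^{-17}$, at least half of the samples satisfy $\mathcal A$ and $m^{-1}\sum_lY_l\mathbf 1_{\mathcal A_l^c}\le1$. This proves (c).

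*Part (a).* Work on $\mathcal A$ with $\vartheta=C_1L$, and put $\bar c=(c_-+c_+)/2$. Comparing $x$ with $c_-+M\mathbf 1_{B_0}$ gives
$$
0\ge\vartheta M^{p-1}(P-N)+\sum_i(\bar c-f_i)(\mathbf 1_B-\mathbf 1_{B_0})_i. \tag{4.3}
$$
Split $B\triangle B_0$ into maximal vertical runs $W$. By (4.1), each contributes at least
$$
|W|/3-|y(W)|\ge|W|/6-CL
$$
to the sum. This is positive for a full column. Every other run ends at a vertical bond cut by $B$, and different runs give different bonds. Each row contains a cut horizontal bond, so the number of these runs is at most $P-N$.

For large $C_1$, (4.3) therefore forces $B=B_0$. Equations (4.1) and (4.2) give $\|x-g\|^2\le C(L+\vartheta^2)$. The contribution of $\mathcal A^c$ to $J$ is negligible by (2.2).

*Part (b), small weights.* Let $0\le\vartheta\le\vartheta_-$ and $k=\lceil4\vartheta_-\rceil$. Define $\eta$ by $(2\eta)^p=1/(4\vartheta_-)$. In column $N/2$, choose $\lfloor N/k\rfloor$ disjoint vertical runs of length $k$. Let $Z$ count the runs $W$ with $y(W)\ge2k$. The Gaussian tail gives $\mathbb EZ\ge Ne^{-C\vartheta_-}$.

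Suppose that $|x-g|\le\eta$ on such a run and all its neighbors. Replace $x$ by $x+\mathbf 1_W$. The data term changes by at most $k\eta-3k/2$. Each of the $k$ left bonds and the at most two end bonds increases $R$ by at most $1$. Each of the $k$ right bonds changes $R$ by at most $-1+2(2\eta)^p$. The total change in energy is at most
$$
k\eta-\tfrac32k+\vartheta\big(2+2k(2\eta)^p\big)\le k(\eta-\tfrac12)<0,
$$
which is impossible.

Each counted run thus has a pixel with error greater than $\eta$ in its neighborhood. A pixel belongs to at most two such neighborhoods. Hence $\|x-g\|^2\ge\eta^2Z/2$, which gives the claim.

*Part (b), large weights.* Let $\vartheta\ge\vartheta_+$, work on $\mathcal A$, and put $r=\|x-g\|$. If $r\le\sqrt N/8$, at least $3N/4$ bonds across the true edge have $|\nabla_ex|\ge\frac12$. Then $R(x)\ge cN$, and (2.2) and (4.1) give
$$
c\vartheta N\le\langle f-x,x\rangle\le|y(B_0)|+(\|y\|+\|g\|)r\le CN\sqrt L\,(1+r).
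$$
Whether or not $r\le\sqrt N/8$, we obtain $r^2\ge cN/L^3$. Thus $J(\vartheta)\ge cN/L^3\ge Ne^{-C\vartheta_-}$. ∎

*Remark 4.5.* The variable $Z$ is binomial, so $Z\ge\frac12\mathbb EZ$ with probability tending to one. For $m=1$, the bounds in (a) and (b) then also hold for the training loss. With probability tending to one, no global solution of that bilevel problem satisfies (3.2).

## 5. Conclusion and outlook

At every global minimizer of an $\ell_p$ denoising model with positive weights, the reduced Hessian is positive definite. At each fixed weight, the implicit derivative is almost surely the true derivative of the sample loss. Nevertheless, it is biased at almost every image. For a single edge, all zeros of its expectation are worse than the best weight by a factor of at least $N^{1-o(1)}$. Formula (3.3) accounts for the jumps without locating them and gives a consistent first-order condition.

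These results concern global lower-level minimizers, which can be hard to compute for general operators. Theorem 4.1 is asymptotic in $N$ and uses one weight. Corresponding results for local solvers and for a fixed smoothing parameter, as used in the experiments of [11], remain open. It would also be useful to reduce the variance of (3.3) for large images.

## Appendix A. Proof of Proposition 4.4

We bound the energy from below by a minimum-cut functional plus terms that vanish only for two-valued images. The passage from $[0,1]$-valued functions to sets uses the coarea argument familiar from [3].

**(i) A priori bounds.** Truncation gives $\|x\|_\infty\le\|f\|_\infty\le C\sqrt L$. Hence $\mathrm{TV}(x)\le CL^{(1-p)/2}R(x)$. Our choice of $\vartheta_-$ ensures that
$$
\Lambda L^{(1-p)/2}=o(\vartheta). \tag{A.1}
$$
Comparison with $g$ and Lemma 4.3 give
$$
\tfrac12\|x-g\|^2+\vartheta R(x)\le\vartheta N+\Lambda(\mathrm{TV}(x)+N)+\|z\|\,\|x-g\| .
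$$
Thus $\|x-g\|^2\le C(\vartheta N+N^2/L^2)=o(N^2)$.

Let $\Omega_-$ and $\Omega_+$ be the rectangles to the left and right of $S$. Define $c_\pm$ as the mean of $x$ on $\Omega_\pm$. Then $c_-=o(1)$, $c_+=1+o(1)$, and $M:=c_+-c_-=1+o(1)$.

**(ii) The gain from concavity.** Let $\hat x$ be the truncation of $x$ to $[c_-,c_+]$. Set
$$
w=x-\hat x,\qquad\xi=(\hat x-c_-)/M,\qquad u=\operatorname{dist}(\hat x,\{c_-,c_+\}).
$$
Let $v=x-c_\pm$ on $\Omega_\pm$ and $v=0$ on $S$. Define
$$
\Psi=R(x)-M^p\,\mathrm{TV}(\xi),\qquad\Gamma=\vartheta\Psi+\tfrac12\|v\|^2 .
$$
With $d=|\nabla_ex|$ and $\hat d=|\nabla_e\hat x|$, the contribution of $e$ to $\Psi$ is
$$
(d^p-\hat d^p)+(\hat d^p-M^{p-1}\hat d)\ge cL^{(p-1)/2}(d-\hat d)+c\min(\hat d,M-\hat d).
$$
Here $|\nabla_ew|=d-\hat d$ and $|\nabla_eu|\le\min(\hat d,M-\hat d)$. If $d\le\frac14$, the contribution is also at least $d^p-M^{p-1}d\ge cd^p$. Therefore $\Psi\ge0$ and
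$$
\mathrm{TV}(u)+\mathrm{TV}(w)\le CL^{(1-p)/2}\Psi,\qquad\sum_{e:\,|\nabla_ex|\le1/4}|\nabla_ex|^p\le C\Psi. \tag{A.2}
$$

**(iii) Error terms.** We claim that
$$
\frac\vartheta N\|v\|_1+|\langle z,v\rangle|+\Lambda\,\mathrm{TV}(w)+\sum_{i\in S}(u_i+|w_i|)\le o(1)\,\Gamma. \tag{A.3}
$$
For $\eta>0$, truncate $v$ to $[-\eta,\eta]$, subtract the mean of the result on each of $\Omega_\pm$, and extend by zero on $S$. Call this function $a$. Since $v$ has zero mean on both rectangles,
$$
\|v-a\|_1\le2\|v\|^2/\eta .
$$
The rectangles have side lengths between $N/4$ and $N$. Their $\ell_1$ Poincaré and trace inequalities give
$$
\frac{\|a\|_1}N+\mathrm{TV}(a)\le C\sum_{e\subset\Omega_-\cup\Omega_+}\min(|\nabla_ex|,2\eta)\le C\big(\eta^{1-p}\Psi+\eta\|v\|^2\big).
$$
The last step uses (A.2) for differences at most $\frac14$. Every other bond has an endpoint with $|v|>\frac18$, so there are at most $C\|v\|^2$ of them.

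Taking $\eta=N^{-1/2}$ yields
$$
\frac\vartheta N\|v\|_1\le CN^{-(1-p)/2}\vartheta\Psi+C\vartheta N^{-1/2}\|v\|^2\le o(1)\,\Gamma .
$$
Taking $\eta=L^{-2/(1-p)}$ and using Lemma 4.3 yields
$$
|\langle z,v\rangle|\le CL^{3/2}\mathrm{TV}(a)+\|z\|_\infty\|v-a\|_1\le CL^{-1/2}(\Psi+\|v\|^2).
$$
Finally, $u+|w|\le|v|$ on $\Omega_-$. In each row, the maximum of $u+|w|$ is at most its variation along the row plus its mean over the part in $\Omega_-$. Hence
$$
\sum_{i\in S}(u_i+|w_i|)\le2h\big(\mathrm{TV}(u)+\mathrm{TV}(w)\big)+\frac{Ch}N\|v\|_1 .
$$
Now (A.1), (A.2), and $h\le C\Lambda\le\vartheta$ prove (A.3).

**(iv) A minimum-cut problem.** Put $\theta=\vartheta M^{p-1}$. Set $\pi_i=(c_-+c_+)/2-g_i-z_i$ on $S$ and $\pi_i=0$ elsewhere. Then $\pi_i\in[\frac13,\frac23]$ in the left half of $S$, and $-\pi_i\in[\frac13,\frac23]$ in its right half. Define
$$
G(\zeta)=\theta\,\mathrm{TV}(\zeta)-\langle\varphi,\nabla\zeta\rangle+\langle\pi,\zeta-g\rangle .
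$$
Call $\zeta\in[0,1]^\Omega$ *admissible* if it is $0$ on the first column and $1$ on the last. Let $G_*$ be the minimum of $G$ over admissible functions. We show that it is attained at an indicator, and that every minimizing indicator $\mathbf 1_B$ has $B\triangle B_0\subset S$, with $B$ and $B^c$ connected.

Measure horizontal position $s$ from the true edge. Summation by parts in each row gives, for admissible $\zeta$,
$$
G(\zeta)=\sum_e\big(\theta|\nabla_e\zeta|+(b_e-\varphi_e)\nabla_e\zeta\big).
$$
Here $b_e=0$ on vertical bonds. On a horizontal bond at position $s$, $b_e$ is the sum of $|\pi_i|$ over the pixels of its row between that bond and the true edge. In particular,
$$
\tfrac13\min(|s|,h)\le b_e\le h,\qquad b_e=0\ \text{ if }s=0 .
$$
Since $\theta>\Lambda+h$, every cut bond has positive cost. Also $G(\zeta)=\int_0^1G(\mathbf 1_{\{\zeta>t\}})\,dt$, so a minimizing indicator exists.

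Let $\mathbf 1_B$ be any such minimizer. A component of $B$ that misses the last column could be removed, lowering the cost. Thus $B$ is connected, and similarly so is $B^c$.

Represent cut bonds by unit segments of the dual lattice, directed with $B$ on their right. In-degree equals out-degree at interior vertices, and each row has one net upward crossing. The cut therefore contains a simple directed path from bottom to top. Conversely, every such path is the cut of an admissible set. By positivity of the costs, the cut of $B$ is exactly one path of minimum cost.

Suppose that this path has a vertex $o$ with $|s|>h$. Call a vertex *central* if $|s|\le h/4$. Let $o_-$ be the last central vertex before $o$, or the initial vertex if there is none. Let $o_+$ be the first central vertex after $o$ whose height is at least that of $o_-$, or the final vertex if there is none. Let $\ell\ge0$ be their height difference, and let $\nu\in\{0,1,2\}$ count how many of them are central.

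By construction, the subpath crosses each of the $\ell$ intervening rows upward at a position $|s|>h/4$. It also has at least $3\nu h/4$ horizontal steps. Its cost is therefore at least
$$
\ell\big(\theta-\Lambda+\tfrac h{12}\big)+\tfrac34\nu h(\theta-\Lambda).
$$
Replace it by a horizontal connection to $s=0$, then $\ell$ upward steps, and a horizontal connection to $o_+$. Omit any connection on the bottom or top boundary. The replacement costs at most
$$
\ell(\theta+\Lambda)+\tfrac14\nu h(\theta+\Lambda).
$$
This is strictly smaller, since $h>24\Lambda$, $\theta>2\Lambda$, and $\ell=N$ if $\nu=0$. Erasing loops only lowers the cost. This contradiction proves $B\triangle B_0\subset S$.

The function $\xi$ from (ii) need not be admissible. Choose a column in each of $\Omega_\pm$ on which the sum of $|v|$ is at most $4\|v\|_1/N$. Replace $\xi$ by $g$ on these columns and on all columns farther from the center. This removes nonnegative bond costs. Since $|\xi-g|\le|v|/M$ outside $S$, it changes the costs across the two cuts by at most $C\vartheta\|v\|_1/N$. Thus
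$$
G(\xi)\ge G_*-C\frac\vartheta N\|v\|_1. \tag{A.4}
$$

**(v) Comparison of energies.** Up to a constant independent of $x$,
$$
\mathcal F(x,\vartheta,f)=\tfrac12\|x-g-z\|^2-\langle\varphi,\nabla x\rangle+\vartheta R(x).
$$
Outside $S$, the quadratic term equals its value at $v=0$ plus $\frac12\|v\|^2-\langle z,v\rangle$.

For $i\in S$, put $Q_i(t)=\frac12(t-g_i-z_i)^2$. Then
$$
Q_i(\hat x_i)=Q_i(c_-)+M\pi_i\xi_i-\tfrac12M^2\xi_i(1-\xi_i).
$$
Since $M\xi_i(1-\xi_i)\le u_i$, convexity of $Q_i$ gives
$$
Q_i(x_i)\ge Q_i(c_-)+M\pi_i\xi_i-C(u_i+|w_i|).
$$
Moreover, $\nabla x=M\nabla\xi+\nabla w$ and $\vartheta R(x)=M\theta\,\mathrm{TV}(\xi)+\vartheta\Psi$.

Combining these relations with (A.3) and (A.4), we find a number $E_0$, depending only on the data and $c_\pm$, such that
$$
\mathcal F(x,\vartheta,f)\ge E_0+MG_*+(1-o(1))\Gamma .
$$
For every set $B$ with $B\triangle B_0\subset S$, the same computation has no error terms and gives
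$$
\mathcal F(c_-+M\mathbf 1_B,\vartheta,f)=E_0+MG(\mathbf 1_B). \tag{A.5}
$$
By (iv), one of these competitors has energy $E_0+MG_*$. Minimality of $x$ forces $\Gamma=0$.

Hence $v=0$, and (A.2) shows that $u$ and $w$ are constant. They vanish outside $S$, so they vanish everywhere. Thus $x=c_-+M\mathbf 1_B$ with $B\triangle B_0\subset S$. By (A.5), $\mathbf 1_B$ minimizes $G$, and (iv) shows that $B$ and $B^c$ are connected. ∎
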